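# Parameter-free Gradient Temporal Difference Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient temporal difference methods evaluate a fixed policy from off-policy data in linear time, and Jacobsen and Chan (2021) showed that they can do so without tuning. Control is harder. The projected Bellman equation becomes nonlinear, it can have many solutions, and its squared residual can have spurious local minima. Existing convergence guarantees either assume these difficulties away or stop at a stationary point. We give a parameter-free gradient method, with linear cost per transition, that solves the control equation for every MDP, feature map and sampling distribution, once bootstrapped values are truncated to their natural range. Its running time involves no condition number. It is polynomial in the dimension, the horizon, the inverse accuracy, and the *number of solutions* of nearby equations. We bound that number in terms of the rank of the violation of standard assumptions. In particular, in a linear MDP from which $k$ features are missing, the method runs in polynomial time for every fixed $k$, and $n$ stored transitions give a mean-square projected Bellman error of $\widetilde O(1/n)$. The dependence on the number of solutions cannot be made polylogarithmic unless PPAD admits randomized polynomial-time algorithms.

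## 1 Introduction

Off-policy control is the problem of learning to act well from experience generated by some other behavior. With linear function approximation, Q-learning, fitted Q-iteration and least-squares policy iteration (Lagoudakis and Parr, 2003) all aim at a solution of the *projected Bellman optimality equation*. None of them is guaranteed to find one.

For policy evaluation the corresponding equation is linear, and gradient temporal difference (GTD) methods solve it by minimizing a convex objective (Sutton et al., 2008). Jacobsen and Chan (2021) removed the step-sizes from these methods. Their algorithms take linear time per transition, and their duality gap bound does not involve the smallest singular value of the TD matrix. They left control as future work. Later work on tuning-free TD also concerns evaluation (Li et al., 2026; Lee and Orabona, 2026).

Several approaches to control are known. Q-learning and value iteration converge under monotonicity, diagonal dominance or contraction conditions, which force the solution to be unique (Melo et al., 2008; Chen et al., 2022; Lim and Lee, 2025). Greedy-GQ descends the squared residual, but is only guaranteed to approach a stationary point (Maei et al., 2010; Wang et al., 2022). Zap Q-learning has an asymptotic guarantee, takes at least quadratic time per step, and assumes that there are no spurious stationary points (Chen et al., 2020). Truncation with a target network gives an error bound in terms of the inherent Bellman error, but the iterates need not converge (Chen et al., 2023). For an equation that is unstable and has several solutions, we know of no earlier finite-time guarantee better than exhaustive search.

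We show that, up to polynomial factors, the number of solutions is the only obstacle. Our algorithm treats the discount factor as one more learned variable. It starts at discount zero and moves with momentum along a curve of solutions, lowering the discount whenever the curve turns back. The main step is to prove that this curve can be long or ill-conditioned only if a slightly perturbed equation has many solutions. We then show that solutions are few whenever a standard assumption fails in only a few directions, however badly it fails in them. The algorithm does not need to know these directions.

Following a randomly perturbed curve of zeros is classical (Chow et al., 1978), and our momentum step is a form of pseudo-arclength continuation (Keller, 1977). Kolter and Ng (2009) used a homotopy for $\ell_1$-regularized policy evaluation. The use of integral geometry to bound the cost of continuation comes from work on complex polynomial systems (Shub and Smale, 1994; Bürgisser and Cucker, 2011). What is new here is a bound for an arbitrary real instance in terms of its own number of solutions, its realization by a linear-time stochastic method, and the bounds on that number.

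## 2 Preliminaries

We consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$ and discount $\gamma\in(0,1)$. No bound below depends on $|\mathcal S|$. Action values are approximated by $Q_\theta(s,a)=\langle\phi(s,a),\theta\rangle$ with $\theta\in\mathbb R^d$. The learner observes transitions $(s,a,r,s')$, where $(s,a)$ has an arbitrary fixed distribution and $s'\sim P(\cdot|s,a)$. We write $\phi=\phi(s,a)$, $C=\mathbb E[\phi\phi^\top]$ and $\nu=\lambda_{\min}(C)\ge0$.

**The control equation.** Fix $V\ge 1/(1-\gamma)$, with equality as the default. Let $v_\theta(s)$ be $\max_aQ_\theta(s,a)$ truncated to $[-V,V]$, and define
$$F_t(\theta)=\mathbb E\big[\phi\,\big(\langle\phi,\theta\rangle-r-t\,v_\theta(s')\big)\big],\qquad F=F_\gamma .$$
We seek a solution of $F(\theta)=0$. The norm of the expected update (NEU) is $\|F(\theta)\|^2$. When $\nu>0$, the mean-square projected Bellman error (MSPBE) is $\|F(\theta)\|^2_{C^{-1}}\le\|F(\theta)\|^2/\nu$.

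Without truncation there may be no solution (de Farias and Van Roy, 2000). With it, Brouwer's theorem provides one. If the optimal action values equal $Q_{\theta^*}$, then $\theta^*$ is a solution either way.

**Notations.** Norms are Euclidean or operator norms. For a matrix $M$, we write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for its singular values and $\mathrm{vol}_j(M)=\sigma_1(M)\cdots\sigma_j(M)$. The Jacobian of a map $H$ is $\partial H$, and $\Pi_K$ is the projection onto $K$. The letter $c$ denotes a sufficiently large absolute constant. Arithmetic operations, exponentials and logarithms have unit cost.

**Assumptions.** We take $d\ge3$ and $|\mathcal A|\ge2$, and assume only the following.

- **(A1)** *(sampling)* Transitions are independent and identically distributed.
- **(A2)** *(normalization)* $\|\phi(s,a)\|\le1$ for all $(s,a)$, and $|r|\le1$.

## 3 Parameter-free Gradient Temporal Difference Control

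The argument has three parts. Section 3.1 reduces control to following a curve, and bounds the length and conditioning of that curve by a count of solutions. Section 3.2 follows the curve using GTD updates. Section 3.3 bounds the count and shows that a dependence on it is unavoidable.

### 3.1 From Control to Path Following

Fix a target accuracy $\varepsilon\in(0,1]$ and set
$$\tau=\frac{\varepsilon}{\log(1+|\mathcal A|)},\qquad \lambda=\frac{\varepsilon^2}{V^2},\qquad D=\frac{23V}{\lambda},\qquad \Lambda=6V,\qquad \beta=\frac4\tau .$$
With $Z=\sum_a e^{Q_\theta(s,a)/\tau}$, a smooth version of $v_\theta$ is
$$\tilde v_\theta(s)=\tau\log\big(e^{-V/\tau}+Z\big)-\tau\log\big(1+e^{-V/\tau}Z\big).$$
For $x=(\theta,t)\in\mathbb R^{d+1}$, define
$$G(x)=\mathbb E\big[\phi\,\big(\langle\phi,\theta\rangle-r-t\,\tilde v_\theta(s')\big)\big]+\lambda\theta .$$
Let $\zeta\in\mathbb R^d$ have density $p(\zeta)\propto\exp(-d\|\zeta\|/\varepsilon)$. Then $\mathbb E\|\zeta\|=\varepsilon$, and $p$ changes by a factor of at most $e$ over a distance $\varepsilon/d$.

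**Definition 1.** For $\eta\in(0,1]$, the *multiplicity* of the problem is
$$\mathcal N_\eta=\sup_{\mathrm{rank}\,E\le3,\ \|E\|\le\eta}\ \mathbb E_{t,\zeta}\ \#\{\theta:\ \|\theta\|\le D,\ G(\theta,t)+E\theta=\zeta\},$$
where $t$ is uniform on $[0,\gamma]$.

This is the average number of solutions over smaller discounts, after small perturbations of the reward vector and the TD matrix. The matrix $E$ and the radius $\eta$ appear only in the analysis.

Given an integer $N$, draw $\zeta$ and uniform unit vectors $u\in\mathbb R^d$ and $w\in\mathbb R^{d+1}$, all independent. We follow the zeros of
$$H(x)=G(x)-\zeta-\tfrac1N\,u\langle w,x\rangle .$$

**Theorem 1.** *Let $\eta_0=\min\{\eta,\varepsilon/(dD)\}$ and*
$$N\ \ge\ N_0:=c\,d^7\Lambda^3\beta\,\eta_0^{-3}\,(1+\mathcal N_\eta).$$
*With probability at least $3/4$, we have $\|\zeta\|\le10\varepsilon$ and the following holds. The map $H$ has a unique zero with $t=0$. A smooth curve of zeros of length at most $N$ joins it to a zero with $t=\gamma$. Along this curve, $\|\theta\|\le D$, $t\in[0,\gamma]$ and $\sigma_d(\partial H)\ge N^{-3}$.*

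The proof is in Appendix A. The expected number of solutions is an integral of a Jacobian determinant. The expected length of the curve, and of its ill-conditioned part, are bounded by integrals of smaller minors. A minor is a finite difference of determinants of perturbed matrices, so integrals of the first kind control those of the second.

### 3.2 An Algorithm for Parameter-free Path Following

Let $\hat H$ denote $H$ with the expectation replaced by one transition. For two independent transitions, $\partial\hat H_1(x)^\top\hat H_2(x)$ is an unbiased estimate of the gradient of $\frac12\|H(x)\|^2$. This is the GTD update with the secondary weights replaced by a second sample, as in Yao (2023). It takes $O(d|\mathcal A|)$ time and $O(d)$ memory.

> **Algorithm 1: Attempt$(N)$**
>
> *Subroutine* $\mathrm{GTD}(y,m,R)$. Let $K=\{x:\langle m,x-y\rangle=0,\ \|x-y\|\le R\}$ and $x=y$. For $i=1,\dots,N^{43}$, draw two fresh transitions and set $x\leftarrow\Pi_K\big(x-\frac{N^9}{i}\,\partial\hat H_1(x)^\top\hat H_2(x)\big)$. Return $x$.
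>
> 1. Draw $\zeta,u,w$. Set $h=N^{-7}$, $m_0=(0,\dots,0,1)$ and $x_0=\mathrm{GTD}(0,m_0,D)$.
> 2. For $j=0,\dots,2N^8$, writing $x_j=(\theta_j,t_j)$:
>    - If $t_j\ge\gamma-N^{-5}$, return $\theta_j$.
>    - Set $x_{j+1}=\mathrm{GTD}(x_j+hm_j,\ m_j,\ N^{-5})$.
>    - Set $m_{j+1}=(x_{j+1}-x_j)/\|x_{j+1}-x_j\|$.
> 3. Return $0$.

A candidate can be checked on fresh data, so the unknown $N_0$ is found by doubling.

> **Algorithm 2: Parameter-free GTD Control**
>
> **Input:** accuracy $\varepsilon$ and confidence $\delta\in(0,1)$. Let $B_0=13V^2/\varepsilon$.
>
> For $N=2,4,8,\dots$, repeat $\lceil\log_2(2/\delta)\rceil$ times:
> 1. Set $\theta=\mathrm{Attempt}(N)$, and let $j$ be the number of attempts so far.
> 2. If $\|\theta\|\le B_0$, estimate $F(\theta)$ by an average over $\lceil32B_0^2\varepsilon^{-2}\log(8j^2/\delta)\rceil$ fresh transitions. Return $\theta$ if the estimate has norm at most $27\varepsilon$.

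**Theorem 2.** *Assume A1–A2. Algorithm 2 uses $O(d|\mathcal A|)$ time per transition and $O(d)$ memory. For every $\eta\in(0,1]$, with probability at least $1-\delta$ it stops after at most*
$$\left(\frac{dV\log(1+|\mathcal A|)\,(1+\mathcal N_\eta)}{\varepsilon\eta}\right)^{c}\log^2\frac2\delta$$
*transitions and returns $\theta$ with $\|F(\theta)\|\le28\varepsilon$.*

The proof is in Appendix B. The TD matrices of individual policies may be unstable or singular, and so may $C$. The exponent $c$ that our proof gives is several hundred, so the theorem establishes tractability and does not recommend a practical schedule.

**Remark 1 (no truncation).** Let $F_t^\infty$ be $F_t$ without truncation. In the spirit of the feasibility assumption of Jacobsen and Chan (2021), suppose that $t\in[0,\gamma]$ and $\|F^\infty_t(\theta)\|\le26\varepsilon$ imply $\|\theta\|\le V-1$. Then Theorem 2 holds for $F^\infty_\gamma$, provided Algorithm 2 also rejects candidates with $\|\theta\|>V$.

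**Remark 2 (policies).** A solution need not yield a good policy in general. Suppose, however, that the optimal action values are $Q_{\theta^*}$ and that $\|F(\theta)\|\ge\mu\|\theta-\theta^*\|$ for all $\theta$. The returned action values then have uniform error at most $28\varepsilon/\mu$. Their greedy policy therefore loses at most $56\varepsilon/(\mu(1-\gamma))$ (Singh and Yee, 1994).

### 3.3 From Multiplicity to Polynomial Time

An equation is well-posed if its residual determines $\theta$ stably. We measure the distance from well-posedness by the number of further measurements that would be needed.

**Definition 2.** The problem has *deficiency at most $k$ with modulus $\alpha\in(0,1]$* if there is a smooth $\psi:\mathbb R^d\to\mathbb R^k$, with $\|\partial\psi\|\le1$ and $\|\partial^2\psi\|\le\beta$, such that
$$\|G(\theta,t)-G(\theta',t)\|+\|\psi(\theta)-\psi(\theta')\|\ \ge\ \alpha\|\theta-\theta'\|$$
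for all $t\in[0,\gamma]$ and $\|\theta\|,\|\theta'\|\le D$.

The learner neither knows nor observes $\psi$. Taking $\psi(\theta)=\theta$ shows that the deficiency is always at most $d$, with modulus $1$.

**Theorem 3.** *If the deficiency is at most $k$ with modulus $\alpha$, then*
$$\mathcal N_{\alpha/2}\le 6\Big(1+\frac{36\,d\beta D}{\alpha^2\varepsilon}\Big)^{k}.$$

**Corollary 1.** *With probability at least $1-\delta$, Algorithm 2 succeeds within*
$$\big(dV\log(1+|\mathcal A|)/\varepsilon\big)^{O(k+1)}\log^2(2/\delta)$$
*transitions in each of the following cases.*

*(a) (missing features) There are functions $\chi_1,\dots,\chi_k$ on $\mathcal S\times\mathcal A$ such that, for every $f:\mathcal S\to\mathbb R$, the function $Pf(s,a)=\mathbb E[f(s')\mid s,a]$ lies in the span of the features and the $\chi_i$. In addition, $\varepsilon\le\nu/2$.*

*(b) (unstable directions) There is a subspace $U$ of codimension $k$ such that $\gamma^2\,\mathbb E[\max_{a'}Q_\Delta(s',a')^2]\le\mathbb E[Q_\Delta(s,a)^2]$ for all $\Delta\in U$.*

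For $k=0$, case (a) is the linear transition model of Jin et al. (2020). Case (b) is then the stability condition of Melo et al. (2008), in a non-strict version of the form used by Chen et al. (2022). For $k>0$ the violation may be of any size. For example, (a) covers a linear MDP whose dynamics are changed arbitrarily at $k$ state-action pairs. One missing feature is already enough to make fitted value iteration diverge (Tsitsiklis and Van Roy, 1996).

If transitions can be stored, the multiplicity and the large exponent affect only computation.

**Proposition 1.** *Store $n$ transitions and run Algorithm 2 on independent uniform draws from them. With probability at least $1-4\delta$:*

*(i) $\|F(\theta)\|\le28\varepsilon+cB\sqrt{d\log(2n/\delta)/n}$ with $B=B_0$. If $\nu>0$ and $n\ge c\nu^{-2}\log(2/\delta)$, one may take $B=58V/\nu$ instead.*

*(ii) If the deficiency is at most $k$ with modulus $\alpha$, and $n\ge c\,d\alpha^{-2}\log\frac{\beta D}{\alpha\delta}$, then the stored problem has deficiency at most $k$ with modulus $\alpha/2$.*

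Showing only the dependence on $n$, the choice $\varepsilon=n^{-1/4}$ gives an NEU of $\widetilde O(n^{-1/2})$ on every MDP. This is the order of the evaluation bound of Jacobsen and Chan (2021). When $\nu>0$, the choice $\varepsilon=n^{-1/2}$ gives an MSPBE of $\widetilde O(1/n)$. With $k$ missing features, this rate is reached in time $n^{O(k+1)}$.

Finally, some dependence on the multiplicity is necessary.

**Proposition 2.** *Suppose an algorithm finds $\theta$ with $\|F(\theta)\|\le\varepsilon$, with probability $2/3$ and in time polynomial in $d$ and $1/\varepsilon$, whenever $|\mathcal A|=2$, $\gamma=1/2$ and $V=2$. Then every problem in PPAD can be solved in randomized polynomial time.*

One can always take $k=d$, for which Theorem 3 gives $\log(1+\mathcal N_{1/2})=\widetilde O(d)$. A running time polynomial in $k$, or polylogarithmic in the multiplicity, would therefore have the same consequence. Proofs for this section are in Appendices C and D.

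## 4 Conclusion

A gradient TD method with momentum and a learned discount solves the truncated control equation on every MDP, without tuning. Its cost is governed by a count of solutions, and is polynomial whenever the standard assumptions fail in a bounded number of directions.

Several questions remain. The degree of our polynomial is far too large for practice, and we have run no experiments. Our data are independent, and a single Markov trajectory would require further analysis. Finally, the algorithm returns one solution. Finding the best of several is a separate problem.

## A Proof of Theorem 1

In Appendices A and B, the constant in $N_0$ is chosen so that $N$ exceeds any required absolute multiple of $\beta$, $\Lambda D$ and $dD/\varepsilon$. Note also that $D\ge3\Lambda/\lambda$. Let $\Omega=\{(\theta,t):\|\theta\|\le D,\ 0\le t\le\gamma\}$.

We use the area and coarea formulas (Federer, 1969, §3.2). For a smooth $g:\mathbb R^{d+j}\to\mathbb R^d$ and a Borel set $X$,
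$$\int_X\mathrm{vol}_d(\partial g)\,p(g(x))\,dx=\mathbb E_\zeta\,\mathcal H^j\big(X\cap g^{-1}(\zeta)\big),\tag{1}$$
where $\mathcal H^0$ is cardinality and $\mathcal H^1$ is length.

**Lemma 1.** *We have $|\tilde v_\theta-v_\theta|\le\varepsilon$, $|\tilde v_\theta|\le V$ and $\|\nabla^2\tilde v_\theta\|\le1/\tau$. The gradient $\nabla\tilde v_\theta(s)$ is a combination of the $\phi(s,a)$ with non-negative weights summing to at most one. On $|t|\le2$, the Jacobians of $G$, $H$ and $\hat H$ have norm at most $\Lambda$ and are $\beta$-Lipschitz.*

*Proof:* With $q=\max_aQ_\theta(s,a)$, we have $v_\theta=\max\{-V,q\}-\max\{0,q-V\}$. The function $\tilde v_\theta$ replaces each maximum by a log-sum-exp of $1+|\mathcal A|$ terms, which exceeds it by an amount in $[0,\varepsilon]$. Each of the two Hessians is $1/\tau$ times the covariance of a random vector of norm at most one, so their difference has norm at most $1/\tau$.

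Put $b=e^{-V/\tau}$. The ratio $(b+Z)/(1+bZ)$ lies in $[b,1/b]$, so $|\tilde v_\theta|\le V$. The gradient is a softmax average of the $\phi(s,a)$ multiplied by $\frac Z{b+Z}-\frac{bZ}{1+bZ}\in[0,1]$.

The single-transition Jacobian of $G$ is $[\,\phi\phi^\top+\lambda I-t\phi\nabla\tilde v^\top,\ -\phi\tilde v\,]$. It has norm at most $4+V$ and Lipschitz constant at most $2/\tau+2$. Passing to $H$ adds a constant matrix of norm $1/N$. ∎

**Lemma 2.** $\displaystyle W:=\int_\Omega\mathrm{vol}_{d-2}(\partial G)\,p(G(x))\,dx\ \le\ 8e\,\Lambda d^6\eta_0^{-3}\,\mathcal N_\eta .$

*Proof:* Let $J=\partial_\theta G$, which is $\partial G$ with one column removed. By interlacing, $\sigma_{i+1}(\partial G)\le\sigma_i(J)$, so $\mathrm{vol}_{d-2}(\partial G)\le\Lambda\,\mathrm{vol}_{d-3}(J)$. The number $\mathrm{vol}_{d-3}(J)$ is the operator norm of the matrix of minors of $J$ of order $d-3$. It is therefore at most the sum of their absolute values. There are at most $d^6$ of them.

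Consider the minor that omits rows $i_1,i_2,i_3$ and columns $j_1,j_2,j_3$. For $b\in\mathbb R^3$, let $E_b$ have entry $b_l$ in position $(i_l,j_l)$ and zeros elsewhere. Then $\det(J+E_b)$ is affine in each $b_l$, and the coefficient of $b_1b_2b_3$ is this minor, up to sign. Hence the minor has absolute value at most
$$\eta_0^{-3}\sum_{b\in\{0,\eta_0\}^3}|\det(J+E_b)| .$$
Each of these $E_b$ has rank at most three and norm at most $\eta_0$. On $\Omega$ we have $\|E_b\theta\|\le\varepsilon/d$, so $p(G)\le e\,p(G+E_b\theta)$. Applying (1) with $j=0$ for each fixed $t$ gives
$$\int_\Omega|\det(J+E_b)|\,p(G+E_b\theta)\,dx\le\gamma\,\mathcal N_\eta .$$
Summing over $b$ and over the minors proves the claim. ∎

**Lemma 3.** *Let $M_0$ be a $d\times(d+1)$ matrix with $\|M_0\|\le\Lambda$. Put $M=M_0-uw^\top/N$ and $\rho=N^{-3}$. Then $\mathrm{vol}_d(M)\le2\Lambda^2\,\mathrm{vol}_{d-2}(M_0)$ and*
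$$\mathbb E_{u,w}\big[\mathrm{vol}_d(M)\,\mathbf 1\{\sigma_d(M)\le2\rho\}\big]\le\frac{16\,d\Lambda\rho}{N}\,\mathrm{vol}_{d-2}(M_0).$$

*Proof:* Write $a_1=\mathrm{vol}_{d-1}(M_0)$ and $a_2=\mathrm{vol}_{d-2}(M_0)$, so that $a_1\le\Lambda a_2$. Every $(d-1)$-dimensional subspace has an orthonormal basis $y_1,\dots,y_{d-1}$ in which all vectors but the first are orthogonal to $w$. Expanding $My_1\wedge\dots\wedge My_{d-1}$ in its first factor gives $\mathrm{vol}_{d-1}(M)\le a_1+a_2/N$. Thus
$$\mathrm{vol}_d(M)\le\sigma_d(M)\,(a_1+a_2/N),\tag{2}$$
which implies the first claim. If $a_1\le a_2/N$, then (2) bounds the expectation by $4\rho a_2/N$, and we are done.

Suppose $a_1>a_2/N$. The laws of $u$ and $w$ are rotation invariant, so we may take $M_0=[\mathrm{diag}(\sigma_1,\dots,\sigma_d),\,0]$. By the matrix determinant lemma, the minor of $M$ that omits column $d$ equals $-a_1u_dw_{d+1}/N$. Hence $\mathrm{vol}_d(M)\ge a_1|u_dw_{d+1}|/N$.

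On the event $\sigma_d(M)\le2\rho$, inequality (2) gives $\mathrm{vol}_d(M)\le4\rho a_1$. So $|u_dw_{d+1}|\le4/N^2$, and one of the two coordinates has absolute value at most $2/N$. For $n\ge3$, a coordinate of a uniform unit vector in $\mathbb R^n$ has density at most $\sqrt n/2$. The event therefore has probability at most $4d/N$, and the expectation is at most $4\rho\Lambda a_2\cdot4d/N$. ∎

*Proof of Theorem 1:* Let $\Gamma=\{x\in\Omega:H(x)=0\}$ and $\Gamma'=\{x\in\Gamma:\sigma_d(\partial H)\le2\rho\}$. For fixed $u,w$, apply (1) with $j=1$ to $g(x)=G(x)-u\langle w,x\rangle/N$. On $\Omega$ we have $\|g-G\|\le\varepsilon/d$, so $p(g)\le e\,p(G)$. Averaging over $u,w$ and using Lemma 3 gives
$$\mathbb E\,\mathcal H^1(\Gamma)\le2e\Lambda^2W,\qquad \mathbb E\,\mathcal H^1(\Gamma')\le\frac{16e\,d\Lambda\rho}{N}\,W .$$
By Lemma 2 and Markov's inequality, with probability at least $3/4$,
$$\|\zeta\|\le10\varepsilon,\qquad\mathcal H^1(\Gamma)\le N,\qquad\mathcal H^1(\Gamma')<\rho/\beta .$$
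Assume this event.

**Boundedness.** For $t\in[0,\gamma]$ we have $|r+t\tilde v|\le1+\gamma V\le V$. A zero of $H$ with such a $t$ therefore satisfies $\lambda\|\theta\|\le V+10+(\|\theta\|+1)/N$. Since $1/N\le\lambda/2$, it satisfies $\|\theta\|\le D$ and belongs to $\Gamma$.

**The starting point.** On $t=0$, the map $H$ is affine in $\theta$, and its matrix is within $1/N$ of $C+\lambda I$. That matrix has least singular value at least $\lambda/2$. So there is a unique zero $z_0$ with $t=0$. At this zero $\sigma_d(\partial H)\ge\lambda/2>2\rho$, and the kernel of $\partial H$ is transversal to $\{t=0\}$.

**The curve.** Where $\partial H$ has rank $d$, its signed maximal minors, after normalization, form a smooth unit vector field spanning its kernel. Choose the sign so that $t$ increases at $z_0$. Let $z(\ell)$ be the integral curve from $z_0$. Along it, $H$ vanishes.

Let $(0,\ell^*)$ be the maximal interval on which $0<t<\gamma$ and $\sigma_d(\partial H)>\rho$. The curve is injective there, since otherwise it would be periodic and would return to $z_0$. Hence $\ell^*\le\mathcal H^1(\Gamma)\le N$.

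At $\ell^*$ we cannot have $t=0$. The only zero there is $z_0$, where the field points towards increasing $t$. Nor can we have $\sigma_d(\partial H)=\rho$. This singular value is $\beta$-Lipschitz, so falling from $2\rho$ to $\rho$ would take a length of at least $\rho/\beta$ inside $\Gamma'$. Therefore $t=\gamma$ at $\ell^*$. ∎

## B Proof of Theorem 2

We use the following inequality of Pinelis (1994). The mean of $n$ independent, identically distributed Euclidean vectors of norm at most $M$ deviates from its expectation by $y$ or more with probability at most
$$2\exp\big(-ny^2/(8M^2)\big).\tag{3}$$

**Lemma 4.** *If $t\in[0,\gamma]$ and $\|G(\theta,t)\|\le12\varepsilon$, then $\|\theta\|\le B_0$ and $\|F_t(\theta)\|\le26\varepsilon$.*

*Proof:* Write $(C+\lambda I)\theta=\mathbb E[\phi Y]+G(\theta,t)$, where $|Y|\le V$. For a unit vector $y$, the Cauchy–Schwarz inequality gives
$$\big\langle y,\lambda(C+\lambda I)^{-1}\mathbb E[\phi Y]\big\rangle\le V\lambda\,\|C^{1/2}(C+\lambda I)^{-1}y\|\le V\sqrt\lambda/2=\varepsilon/2 .$$
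So $\lambda\|\theta\|\le13\varepsilon$, which is the first claim. The second follows from $F_t(\theta)=G(\theta,t)-\lambda\theta+t\,\mathbb E[\phi(\tilde v_\theta-v_\theta)]$. ∎

**Lemma 5.** *Let $\|\zeta\|\le10\varepsilon$. Consider a call of $\mathrm{GTD}$ whose disc $K$ lies in $\{\|x\|\le D+3,\ |t|\le2\}$ and contains a point $z$ with*
$$\langle\partial H(x)(x-z),H(x)\rangle\ge N^{-9}\|x-z\|^2\quad\text{for all }x\in K.\tag{4}$$
*Then its output is within $h/10$ of $z$, except with probability $100N^{-9}$.*

*Proof:* On $K$ we have $\|\hat H\|\le4D$, so the stochastic gradient has norm at most $4\Lambda D\le N$. Let $a_i$ be the mean squared distance to $z$ before step $i$. Projection onto $K$ does not increase this distance, so (4) gives
$$a_{i+1}\le(1-2/i)\,a_i+N^{20}/i^2 .$$
By induction, $a_{i+1}\le N^{20}/i$. The final mean squared distance is thus at most $N^{-23}$, and Markov's inequality finishes the proof. ∎

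**Lemma 6.** *If $N\ge N_0$, then with probability at least $1/2$, $\mathrm{Attempt}(N)$ returns $\theta$ with $\|G(\theta,\gamma)\|\le12\varepsilon$.*

*Proof:* Condition on the event of Theorem 1. Extend the unit-speed curve $z$ to $[0,\ell^*+N^{-4}]$. On this interval, $\sigma_d(\partial H)\ge N^{-3}/2$. Differentiating $\partial H(z)z'=0$ and using $z''\perp z'$ gives $\|z''\|\le2\beta N^3\le N^4$.

We maintain, for suitable $\ell_j$, the invariant
$$\|x_j-z(\ell_j)\|\le h/10,\qquad\langle m_j,z'(\ell_j)\rangle\ge1/N,\qquad 0\le\ell_j\le\ell^*+3hN.\tag{5}$$

**The first call.** On $t=0$, the map $H$ is affine with least singular value at least $\lambda/2$. So (4) holds for $z(0)$, and Lemma 5 applies. Write $z'(0)=(\dot\theta,\dot t)$. From $\partial H\,z'(0)=0$ we get $\|\dot\theta\|\le(2\Lambda/\lambda)\dot t$, and hence $\dot t\ge\lambda/(3\Lambda)\ge1/N$. This gives (5) with $\ell_0=0$.

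**Locating the next point.** Suppose (5) holds and the algorithm does not stop. Then $\ell_j\le\ell^*$, since otherwise $t_j\ge\gamma-3hN-h/10\ge\gamma-N^{-5}$.

Let $f(\ell)=\langle m_j,z(\ell)-x_j\rangle$, so that $|f(\ell_j)|\le h/10$. On $[\ell_j,\ell_j+3hN]$ the tangent changes by at most $3N^{-2}$, so $1/(2N)\le f'\le1$ there. Hence $f(\ell_{j+1})=h$ for some $\ell_{j+1}$ with
$$0.9h\le\ell_{j+1}-\ell_j\le3hN .$$
The point $z^+=z(\ell_{j+1})$ lies in the hyperplane of the next call. It is within $3hN+1.1h\le N^{-5}$ of the center, so it lies in the disc $K$.

**Checking (4).** Let $M=\partial H(z^+)$, $x\in K$ and $\Delta=x-z^+$. The vector $\Delta$ is orthogonal to $m_j$, and $\langle m_j,z'(\ell_{j+1})\rangle\ge1/(2N)$. So the component of $\Delta$ orthogonal to $\ker M$ has norm at least $\|\Delta\|/(2N)$. Therefore $\|M\Delta\|\ge N^{-4}\|\Delta\|/4$.

Both $\partial H(x)\Delta$ and $H(x)$ differ from $M\Delta$ by at most
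$$\beta\|\Delta\|^2\le2\beta N^{-5}\|\Delta\|\le\|M\Delta\|/4 .$$
Their inner product is thus at least $\frac7{16}\|M\Delta\|^2\ge N^{-9}\|\Delta\|^2$. By Lemma 5, $\|x_{j+1}-z^+\|\le h/10$, except with conditional probability $100N^{-9}$.

**The new direction.** Put $L=\ell_{j+1}-\ell_j$. The vector $x_{j+1}-x_j$ differs from $Lz'(\ell_{j+1})$ by at most $h/5+N^4L^2/2\le L/3$. So $\langle m_{j+1},z'(\ell_{j+1})\rangle\ge1/2$, which restores (5).

**Termination.** There are at most $3N^8$ calls, so the invariant fails with probability at most $300/N\le1/4$. Each step advances by at least $0.9h$, and $\ell^*\le N$, so the loop returns before it is exhausted. At that time $|t_j-\gamma|\le N^{-5}$, and $(\theta_j,\gamma)$ is within $2N^{-5}$ of a zero of $H$. Hence
$$\|G(\theta_j,\gamma)\|\le2\Lambda N^{-5}+\|\zeta\|+(D+3)/N\le12\varepsilon .\qquad∎$$

*Proof of Theorem 2:* The terms averaged in a test have norm at most $B_0+V\le2B_0$. By (3), the test of attempt $j$ errs by more than $\varepsilon$ with probability at most $\delta/(4j^2)$. So with probability at least $1-\delta/2$ all tests are accurate. Every accepted $\theta$ then has $\|F(\theta)\|\le28\varepsilon$, and by Lemma 4 every output as in Lemma 6 is accepted.

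At the first value $N\ge N_0$, all attempts fail with probability at most $\delta/2$. An attempt uses at most $6N^{51}$ transitions. Including the tests, the total is $O(N_0^{51}\log^2(2/\delta))$. Substituting the definition of $N_0$ gives the stated bound. ∎

*Proof of Remark 1:* Along the curve of Theorem 1 we have $\|G\|\le11\varepsilon$, so $\|F_t(\theta)\|\le26\varepsilon$ by Lemma 4. The maps $F_t$ and $F_t^\infty$ agree when $t=0$ and when $\|\theta\|\le V$. So the curve starts in $\|\theta\|\le V-1$, and by continuity it stays there. A successful attempt therefore returns $\theta$ with $\|\theta\|\le V$, where $F=F^\infty_\gamma$. ∎

## C Bounding the Multiplicity

*Proof of Theorem 3:* We bound the area of a surface by the volume of a tube around it, as in Federer (1959). Fix $t$ and $E$ with $\|E\|\le\alpha/2$. On the open ball $\|\theta\|<D$, define
$$\Psi(\theta)=\big(G(\theta,t)+E\theta,\ \psi(\theta)\big)\in\mathbb R^{d+k}.$$
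By Definition 2, $\|\Psi(\theta)-\Psi(\theta')\|\ge\frac\alpha3\|\theta-\theta'\|$. If $k=0$, the first component is injective and the claim is immediate. Otherwise the image $\Sigma$ is a smooth embedded submanifold of codimension $k$.

Let $y=\Psi(\theta)$ and $y'=\Psi(\theta')$, and let $n$ be normal to $\Sigma$ at $y$. Since $\|\partial^2\Psi\|\le2\beta$, Taylor's theorem gives
$$|\langle n,y'-y\rangle|\le\beta\|n\|\,\|\theta'-\theta\|^2\le\kappa\|n\|\,\|y'-y\|^2,\qquad\kappa=9\beta/\alpha^2.\tag{6}$$
Let $R=\alpha^2\varepsilon/(36d\beta)$, so that $2\kappa R\le1/(2d)$ and $R\le\varepsilon/d$. Consider the map $(y,n)\mapsto y+n$ on normal vectors with $\|n\|\le R$.

This map is injective. Indeed, if $y+n=y'+n'$, then (6) gives
$$\|y-y'\|^2=\langle n'-n,y-y'\rangle\le2\kappa R\|y-y'\|^2,$$
so $y=y'$. Its Jacobian is $\det(I-S_n)$, where $S_n$ is the shape operator. By (6), $\|S_n\|\le2\kappa R$, so the Jacobian is at least $(1-\frac1{2d})^d\ge\frac12$.

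Regard $p$ as a function of the first $d$ coordinates of $\mathbb R^{d+k}$. Then $p(y)\le e\,p(y+n)$. The last $k$ coordinates of $y+n$ lie within $D+R$ of $\psi(0)$. Writing $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, we obtain
$$\frac{\omega_kR^k}{2e}\int_\Sigma p\ \le\ \int_{\text{tube}}p\ \le\ \omega_k(D+R)^k .$$
The area element of $\Sigma$ is at least $|\det(\partial_\theta G+E)|\,d\theta$. By (1), the expected number of solutions is therefore at most $\int_\Sigma p\le2e(1+D/R)^k$. ∎

*Proof of Corollary 1:* We may assume $k\le d$. By Theorems 2 and 3, it suffices to verify Definition 2 with an inverse-polynomial modulus. Write $\Delta=\theta-\theta'$, and write $\Delta G$ and $\Delta\psi$ for the corresponding differences.

**(a)** Let $X$ be the span of the features and the $\chi_i$, modulo the span of the features, with the quotient of the supremum norm. Its dimension is at most $k$. By John's theorem there is a linear $T:X\to\mathbb R^k$ with $\|Tf\|\le\|f\|_X\le\sqrt k\,\|Tf\|$. Put $\psi(\theta)=T[P\tilde v_\theta]$. Lemma 1 gives the required derivative bounds.

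Let $f=\tilde v_\theta-\tilde v_{\theta'}$. Lemma 1 also gives $\|Pf\|_\infty\le\|Q_\Delta\|_\infty$. By the definition of $X$, we can write $Pf=Q_y+q$ with $y\in\mathbb R^d$ and $\|q\|_\infty\le\sqrt k\,\|\Delta\psi\|$. Then $\Delta G=C(\Delta-ty)+\lambda\Delta-t\,\mathbb E[\phi q]$, so
$$\nu\|\Delta-ty\|\le\|\Delta G\|+\lambda\|\Delta\|+\|q\|_\infty .$$
On the other hand,
$$\|\Delta-ty\|\ge\|Q_\Delta-tQ_y\|_\infty\ge(1-\gamma)\|Q_\Delta\|_\infty-\|q\|_\infty\ge\frac{\sqrt\nu}{V}\|\Delta\|-\|q\|_\infty .$$
Since $\nu\le1$, these combine to give
$$\big(\nu^{3/2}/V-\lambda\big)\|\Delta\|\le\|\Delta G\|+2\sqrt k\,\|\Delta\psi\| .$$
The condition $\varepsilon\le\nu/2$ implies $\lambda\le\nu^{3/2}/(2V)$. So $\alpha=\nu^{3/2}/(4V\sqrt{k+1})$ is a valid modulus. It is inverse-polynomial because $\nu\ge2\varepsilon$.

**(b)** Let $\psi$ be the orthogonal projection onto $U^\perp$. Suppose first that $\Delta\in U$. By Lemma 1, $|\tilde v_\theta(s')-\tilde v_{\theta'}(s')|\le\max_{a'}|Q_\Delta(s',a')|$. The Cauchy–Schwarz inequality and the hypothesis then give $\langle\Delta,\Delta G\rangle\ge\lambda\|\Delta\|^2$.

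For general $\Delta$, split it into its components in $U$ and $U^\perp$. Since $G(\cdot,t)$ is $3$-Lipschitz, we get $\|\Delta G\|\ge\lambda\|\Delta\|-4\|\Delta\psi\|$. So $\alpha=\lambda/4$ is a valid modulus. ∎

*Proof of Proposition 1:* Let $F^{(n)}$, $G^{(n)}$ and $C^{(n)}$ be the empirical quantities. The empirical distribution satisfies A1–A2, and it has finite multiplicity by Theorem 3. So with probability at least $1-\delta$ the algorithm returns $\theta$ with $\|\theta\|\le B_0$ and $\|F^{(n)}(\theta)\|\le28\varepsilon$.

If $n\ge c\nu^{-2}\log(2/\delta)$, then (3), applied in Frobenius norm, gives $\lambda_{\min}(C^{(n)})\ge\nu/2$ with probability at least $1-\delta$. Since $\|C^{(n)}\theta\|\le V+28\varepsilon$, we then have $\|\theta\|\le58V/\nu$.

On the ball of radius $B$, the single-transition versions of $F$ are $2$-Lipschitz and have norm at most $2B$. Apply (3) on a net of radius $B/n$ and size at most $(3n)^d$. A union bound proves (i).

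For (ii), the matrix $\phi\nabla\tilde v_\theta^\top$ has Frobenius norm at most one and is $\beta$-Lipschitz in $\theta$. Apply (3) to it on a net of radius $\alpha/(16\beta)$ in the ball of radius $D$, and apply (3) to $\phi\phi^\top$. With probability at least $1-\delta$, both empirical means are within $\alpha/4$ of their expectations throughout the ball. Then $G^{(n)}(\cdot,t)-G(\cdot,t)$ is $\alpha/2$-Lipschitz there for every $t\in[0,\gamma]$. The same $\psi$ therefore works with modulus $\alpha/2$. ∎

## D Proof of Proposition 2

We reduce from threshold games (Papadimitriou and Peng, 2021). For some constant $c_0\in(0,1)$, the following problem is PPAD-hard. Given a directed graph on $q$ vertices, find $x\in[0,1]^q$ such that

- $x_i\le c_0$ whenever $\sum_{j\to i}x_j>\frac12+c_0$, and
- $x_i\ge1-c_0$ whenever $\sum_{j\to i}x_j<\frac12-c_0$.

Let $d=2q+1$ and write $\theta=(\theta_0,x,y)$. Attach a linear form to each coordinate:
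$$L_0=0,\qquad L_{y_i}=\sum_{j\to i}x_j-\frac{\theta_0}2,\qquad L_{x_i}=\theta_0-\frac{2y_i}{c_0}.$$
Put $\kappa=c_0/(10q)$. For each coordinate $l$ create two states. At $s_l$, both actions have $Q_\theta=\kappa\theta_l$, earn reward $\kappa\mathbf 1\{l=0\}$, and lead to $s_l'$. At $s_l'$, the two actions have $Q_\theta=0$ and $Q_\theta=2\kappa L_l(\theta)$. The data distribution is uniform on the $s_l$, and the remaining transitions and rewards are irrelevant. All feature vectors have norm at most one.

The $l$-th coordinate of $F(\theta)$ is
$$\frac{\kappa^2}{d}\Big(\theta_l-\mathbf 1\{l=0\}-\min\big\{1/\kappa,\ \max\{0,L_l(\theta)\}\big\}\Big).$$
Let $\xi=c_0^2/(20q)$ and $\varepsilon=\kappa^2\xi/d$, and suppose $\|F(\theta)\|\le\varepsilon$. Each bracket then has absolute value at most $\xi$. It follows that $|\theta_0-1|\le\xi$, that $y_i\ge-\xi$, and that $-\xi\le x_i\le1+c_0/(5q)$. Hence every $L_l$ is below $1/\kappa$, so the truncation is inactive. Rounding $x$ into $[0,1]^q$ changes each sum $\sum_{j\to i}x_j$ by at most $c_0/5$.

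If the rounded sum exceeds $\frac12+c_0$, then $y_i\ge0.7c_0$. So $L_{x_i}<0$ and $x_i\le\xi\le c_0$.

If the rounded sum is below $\frac12-c_0$, then $L_{y_i}<0$ and $y_i\le\xi$. So $x_i\ge1-4\xi/c_0\ge1-c_0$.

The rounded $x$ therefore solves the threshold game. Transitions can be sampled in polynomial time, and $d$ and $1/\varepsilon$ are polynomial in $q$. ∎
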